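# Size-Transferability of Deep Sparse Graph Transformers with and without Layer Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Transformers (GTs) with dense attention inherit size-transferability from their positional encodings (PEs). We ask whether the same holds for Sparse GTs, which attend to $k$-hop neighborhoods. On graphs sampled from a manifold these neighborhoods shrink, so the question becomes nontrivial only when depth grows with resolution. We identify the limit as a nonlinear heat flow and show that the answer depends on layer normalization. Without normalization, inheritance holds for arbitrary query and key matrices, with a constant independent of depth. With normalization, it still holds if the PE lies in an open hemisphere, but it fails on the closed hemisphere. We construct PEs that converge uniformly to one smooth limit, yet give nearly antipodal outputs at every node after a fixed amount of diffusion time. The proof shows that the harmonic map heat flow can amplify arbitrarily small smooth perturbations of smooth data to order one in bounded time.

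## 1 Introduction

Graph Transformers combine attention between nodes with positional encodings that describe the graph. Attention is expensive, so one would like to train on a small graph and deploy on a large one. Porras-Valenzuela et al. (2026) justify this for graphs sampled from a manifold. They prove that a dense attention layer *inherits* transferability: if its PE converges to a manifold limit, then so does its output.

Their experiments favor a different model, the Sparse GT, in which each node attends only to its $k$-hop neighborhood. It transfers well empirically, but their theorem does not cover it. When the connection radius $\varepsilon$ tends to zero, a fixed number of masked layers sees only an infinitesimal part of the manifold. We will see that about $\varepsilon^{-2}$ layers are needed to change a smooth signal at all. A bound that loses a constant factor per layer says nothing at that depth. This raises our question:

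> *Does a Sparse GT that is deep enough to move information across the manifold still inherit transferability from its PE?*

We measure depth as diffusion time, which we call *normalized depth*, and obtain three results.

- **[C1]** Without layer normalization, the answer is yes for every smooth positive attention kernel, including softmax with arbitrary query and key matrices. The network converges to a flow that never becomes singular. Its error is linear in the PE error, uniformly over all depths (Theorem 1 and Corollary 2).

- **[C2]** With layer normalization, inheritance holds as long as the limit flow is smooth. It holds uniformly over all depths if the PE lies in an open hemisphere (Theorem 3).

- **[C3]** With layer normalization, the answer is no in general. Two PEs with the same smooth limit can give nearly antipodal outputs at every node, at a normalized depth that stays fixed as the graph grows (Theorem 4). This happens even with zero query and key matrices and polynomially small PE errors.

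An ordinary instability needs time of order $\log(1/\delta)$ to amplify an error $\delta$. In [C3] the time is bounded independently of $\delta$. The cause is a singularity of the limit flow (Theorem 5).

## 2 Related Work

**Transferability.** Limit models give transfer bounds for graph neural networks on graphons (Ruiz et al., 2020) and manifolds (Wang et al., 2024). Cordonnier et al. (2024) treat attention-based message passing with a fixed connection kernel, and Netto et al. (2026) study graphon limits of attention matrices. The closest work is Porras-Valenzuela et al. (2026), from which we take the notion of inheritance, the Sparse GT and the general kernel formulation. Their guarantee concerns dense attention at fixed depth. Ours allows shrinking masks and unbounded depth.

**Deep attention.** We model layer normalization by projection to a sphere, following Geshkovski et al. (2025). Wu et al. (2024) study masks and normalization on a fixed graph. Hemisphere conditions for clustering appear in both works. Sander et al. (2022) and Bruno et al. (2026) derive heat-type limits in feature space, and Chamberlain et al. (2021) interpret graph attention as geometric diffusion. Averaging followed by normalization is a known numerical scheme for sphere-valued flows (E and Wang, 2000; Laux and Yip, 2019).

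**Harmonic map heat flow.** Smooth data can blow up in finite time (Chen and Ding, 1990). Solutions from singular data can be nonunique (Coron, 1990; Germain et al., 2017), as can weak continuations past singularities (Topping, 2002; Bertsch et al., 2003). In Theorem 5, every solution being compared is globally smooth, and the initial data converge in $C^\infty$. We know of no earlier example of discontinuity with these two properties. They allow the conclusion to be carried back to graphs.

## 3 Sparse Graph Transformers

**Preliminary notation.** A signal on a graph $\mathbf G$ with $N$ nodes is $X=(X_1,\dots,X_N)$, with $X_i\in\mathbb R^q$. Fix $k\ge1$. Let $\mathcal N(i)$ be the set of nodes within $k$ hops of $i$, including $i$. Norms of vectors and tensors are Euclidean.

**Definition 1 (Sparse GT).** Given a kernel $\gamma$, the plain and normalized layers are

$$
\Phi(X)_i=\frac{\sum_{j\in\mathcal N(i)}\gamma(X_i,X_j)X_j}{\sum_{j\in\mathcal N(i)}\gamma(X_i,X_j)},
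\qquad
\widehat\Phi(X)_i=\frac{\Phi(X)_i}{|\Phi(X)_i|}.
$$

The networks of depth $\ell$ are the iterates $\Phi^\ell$ and $\widehat\Phi^\ell$, applied to the PE.

Softmax attention is the case $\gamma(y,z)=\exp\langle \mathbf Qy,\mathbf Kz\rangle$. We take the value matrix to be the identity. Any other fixed value matrix moves some constant signal by order one in a single layer, which rules out a limit continuous in normalized depth.

## 4 Transferability Analysis of Sparse GTs via a Manifold Flow

### 4.1 Discrete graphs and normalized depth

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $d$, with normalized volume $\mu$ and Laplacian $\Delta=\operatorname{div}\nabla$. Given points $x_1,\dots,x_N$, join two of them when their geodesic distance is at most $\varepsilon$.

Let $r$ be such that $\mathcal M$ has a partition into cells $V_i\subset B_r(x_i)$ with $\mu(V_i)=1/N$. Write $\mathbf I_NX=\sum_iX_i\mathbf 1_{V_i}$. Our results are deterministic given $r$. For i.i.d. uniform samples, with high probability one may take $r=O((\log N/N)^{1/d})$ if $d\ge3$, and $r=O((\log N)^{3/4}N^{-1/2})$ if $d=2$ (García Trillos et al., 2020).

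Set

$$
h=\frac{(k\varepsilon)^2}{2(d+2)},\qquad \eta=\varepsilon+\frac r{\varepsilon^2}.
$$

The *normalized depth* of $\ell$ layers is $\ell h$, and $\eta$ measures the discretization error. For example, the bandwidth $\varepsilon=(\log N/N)^{1/(2d+8)}$ makes $\eta$ polynomially small in $N$.

### 4.2 Attention flows over manifolds

**Assumption 1 (Kernel).** The kernel $\gamma:\mathbb R^q\times\mathbb R^q\to(0,\infty)$ is smooth.

**Assumption 2 (Transferable PE).** The input satisfies $\max_i|X_i-f_0(x_i)|\le E_\Psi$, where $f_0:\mathcal M\to\mathbb R^q$ is smooth. For the normalized network, $X$ and $f_0$ take values in the unit sphere.

Put $\omega(y)=\nabla_z\log\gamma(y,z)|_{z=y}$. For softmax, $\omega(y)=\mathbf K^\top\mathbf Qy$. Given $f:\mathcal M\to\mathbb R^q$, let $b_f$ be the vector field with components $2\langle\omega(f),\partial_af\rangle$ in an orthonormal frame.

**Definition 2 (Attention flows).** The plain and normalized flows start from $f_0$ and solve, respectively,

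$$
\partial_tf=\Delta f+b_f\cdot\nabla f, \tag{1}
$$

$$
\partial_tf=\Delta f+b_f\cdot\nabla f+|\nabla f|^2f,\qquad |f|=1. \tag{2}
$$

If $\mathbf K^\top\mathbf Q=\beta I$, then $b_f=0$ in (2), which becomes the harmonic map heat flow into the sphere.

### 4.3 Transferable Sparse Graph Transformers

**Theorem 1 (Convergence uniformly in depth).** Under Assumptions 1 and 2, the solution of (1) is smooth for all time. There are $c,C>0$, depending only on $\mathcal M,k,\gamma,f_0$, such that whenever $E_\Psi+\eta\le c$,

$$
\sup_{\ell\ge0}\ \max_i\big|\Phi^\ell(X)_i-f(x_i,\ell h)\big|\le C(E_\Psi+\eta). \tag{3}
$$

The proof is in Appendix B. Its first ingredient is that one layer amplifies perturbations of a smooth signal by only $1+O(h\|\nabla f\|_\infty^2)$, even when the perturbations are rough. The second is that $\int_0^\infty\|\nabla f\|_\infty^2\,dt$ is finite for every kernel.

The theorem also shows that the network tends to the identity when $\ell h\to0$. Thus $\ell\asymp\varepsilon^{-2}$ is the first nontrivial depth.

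**Corollary 2 (Transferability of Sparse GTs).** Suppose two graphs, with PEs $X^{(1)}$ and $X^{(2)}$, satisfy the hypotheses of Theorem 1 for the same $f_0$. Then

$$
\sup_{t\ge0}\big\|\mathbf I_{N_1}\Phi^{\lfloor t/h_1\rfloor}(X^{(1)})-\mathbf I_{N_2}\Phi^{\lfloor t/h_2\rfloor}(X^{(2)})\big\|_\infty
\le C(E_{\Psi,1}+E_{\Psi,2}+\eta_1+\eta_2).
$$

## 5 Transferability under Layer Normalization

### 5.1 Inheritance in an open hemisphere

**Theorem 3 (Convergence with normalization).** Suppose Assumptions 1 and 2 hold.

(a) If the solution of (2) is smooth on $[0,T]$, then (3) holds for $\widehat\Phi$ and that solution over the depths $\ell h\le T$. The constants also depend on $T$.

(b) If $f_0(\mathcal M)$ lies in an open hemisphere, then the solution of (2) is smooth for all time, and (3) holds for $\widehat\Phi$ over all depths.

Part (a) applies to every smooth PE for some $T>0$. The hypothesis of (b) can be enforced by appending a fixed positive coordinate to the PE before normalizing it.

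### 5.2 Failure on the closed hemisphere

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $\mathbf n=(0,0,0,0,1)$ be the north pole of $S^4$.

**Theorem 4 (Failure of inheritance).** Let $\mathcal M=\mathbb T^d$ with $d\ge4$, and let $\gamma(y,z)=e^{\beta\langle y,z\rangle}$ with $\beta\in\mathbb R$. There is a smooth $f_0:\mathcal M\to S^4$ with $\langle f_0,\mathbf n\rangle=0$ such that, for each $\alpha\in(0,1)$, some $T<\infty$ has the following property.

For every sequence of graphs with $\eta_N\to0$, there are $\delta_N\to0$ such that the PEs

$$
X_i^\pm=\sqrt{1-\delta_N^2}\,f_0(x_i)\pm\delta_N\mathbf n
$$

satisfy, for all large $N$,

$$
\max_i\big|\widehat\Phi^\ell(X^\pm)_i\mp\mathbf n\big|\le\alpha
\qquad\text{for every }\ell\ge T/h_N.
$$

If $\beta=0$, one may take $\delta_N=\eta_N^{1/6}$.

Use $X^+$ for even $N$ and $X^-$ for odd $N$. This PE is transferable, with $E_\Psi\le2\delta_N$. Yet every output on an even graph is at distance at least $2-2\alpha$ from every output on an odd graph. Transfer therefore fails in every $L^p$ norm. If consecutive graphs use the same $\varepsilon$, they can be processed by exactly the same network, at the same depth. The case $\beta=0$ shows that regularizing $\mathbf Q$ and $\mathbf K$ cannot prevent the failure.

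The underlying statement about the flow uses the singular map

$$
g=\frac v{|v|}\in H^1(\mathbb T^4,S^3),\qquad v(x)=(\sin x_1,\dots,\sin x_4),
$$

where subscripts now denote coordinates. Call a map *odd* if translation by $(\pi,\pi,\pi,\pi)$ changes its sign.

**Theorem 5 (Amplification in bounded time).** There are $t_0,\rho_0,c_*,c,C>0$ with the following properties. Let $g_0:\mathbb T^4\to S^3$ be smooth with $\|g_0-g\|_{H^1}\le\rho_0$, and let $0<|\delta|\le\rho_0$. Then the harmonic map heat flow $f^\delta$ starting from $(\sqrt{1-\delta^2}\,g_0,\delta)$ is smooth for all time, and

$$
\operatorname{sign}(\delta)\,\langle f^\delta(x,t),\mathbf n\rangle\ge c_*
\qquad\text{for all }x\text{ and all }t\ge2t_0. \tag{4}
$$

Odd maps $g_0$ satisfying these hypotheses exist. For them,

$$
\|f^\delta(\cdot,t)-\operatorname{sign}(\delta)\mathbf n\|_\infty\le Ce^{-ct}
\qquad(t\ge0). \tag{5}
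$$

None of the constants depends on $\delta$.

The proofs are in Appendix C. We obtain $g_0$ by hiding the point singularities of $g$ inside thin tubes of small energy. The flow quickly erases the tubes. A degree argument then forces $f^\delta$ to pass through a pole, though possibly only on a tiny region. The main step shows that this region lifts the whole solution away from the equator. The minimum height $m(t)$ satisfies

$$
m(t+3\tau)\ge e^{-C/\tau}\sqrt{m(t)},
$$

and the square root removes all dependence on the initial height.

## 6 Conclusions

Deep masked attention inherits size-transferability with no loss in depth, whatever its query and key matrices. Layer normalization preserves this property inside an open hemisphere. On the boundary of the hemisphere, topology can force a singularity that turns a vanishing PE error into the largest possible output error. A fixed positive channel in the PE restores inheritance.

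## 7 Limitations

We treat one head with shared weights and identity values, smooth PE limits, and uniform sampling. Residual and feedforward blocks are not included. The constants in Theorems 1 and 3 are not explicit, and we do not claim that the rate $\eta$ is optimal. The counterexample is constructed on tori of dimension at least four. We do not settle dimensions two and three, or how often the failure occurs in trained models.

## A Preliminaries

### A.1 Parabolic estimates

Write $P_t=e^{t\Delta}$ and $\mathcal C_s(x,t)=\overline{B_s(x)}\times[t-s^2,t]$. Constants $c,C$ may change from line to line. Besides the maximum principle, we use two standard consequences of linear parabolic theory (Ladyzhenskaya et al., 1968).

**(P1)** Equations (1) and (2) have unique local smooth solutions from smooth data. Bounds on $f$ and $\nabla f$ in a cylinder give bounds on all derivatives in a smaller cylinder. These estimates extend to $t=0$, with dependence on the derivatives of the data. In particular, a solution continues while $f$ and $\nabla f$ remain bounded.

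**(P2)** If $\varphi\ge0$ and $(\partial_t-\Delta)\varphi\le8s^{-2}\varphi$ on $\mathcal C_s(z)\subset\mathbb R^4\times\mathbb R$, then $\varphi(z)\le Cs^{-6}\int_{\mathcal C_s(z)}\varphi$.

### A.2 Averages over masks

**Lemma 6.** If $\eta$ is small enough, then for every $\varphi\in C^3(\mathcal M)$ and every $i$,

$$
\frac1{|\mathcal N(i)|}\sum_{j\in\mathcal N(i)}\varphi(x_j)=\varphi(x_i)+h\Delta\varphi(x_i)+O(h\eta\|\varphi\|_{C^3}).
$$

*Proof.* We may assume $\varphi(x_i)=0$. Every node of $\mathcal N(i)$ is within $k\varepsilon$ of $x_i$. Conversely, suppose $x_j$ is within $k(\varepsilon-2r)$ of $x_i$. Divide a shortest geodesic between them into $k$ equal parts, and move each division point to a sample within distance $r$. The resulting walk shows that $j\in\mathcal N(i)$.

Hence $U=\bigcup_{j\in\mathcal N(i)}V_j$ lies between the balls about $x_i$ of radii $k\varepsilon\pm(2k+1)r$. The node average differs from the average over $U$ by at most $r\|\nabla\varphi\|_\infty$. The symmetric difference of $U$ and $B_{k\varepsilon}(x_i)$ has relative volume $O(r/\varepsilon)$, and $|\varphi|\le C\varepsilon\|\nabla\varphi\|_\infty$ on both sets. Their averages therefore differ by $O(r\|\nabla\varphi\|_\infty)$.

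Taylor expansion in normal coordinates gives the ball average $h\Delta\varphi(x_i)+O(\varepsilon^3\|\varphi\|_{C^3})$. Finally, $\varepsilon^3+r=O(h\eta)$. ∎

## B Proofs of Sparse Graph Transformer Transferability

### B.1 Auxiliary lemmas and propositions

Fix a closed ball $\mathcal K\subset\mathbb R^q$. Constants may depend on $\mathcal K$ and $\gamma$.

**Lemma 7 (Stability of one layer).** Let $X,F$ take values in $\mathcal K$. Put $E=\max_j|X_j-F_j|$ and $D=\operatorname{diam}\{F_j:j\in\mathcal N(i)\}$. Then

$$
|\Phi(X)_i-\Phi(F)_i|\le e^{CD^2}E.
$$

The same bound holds for $\widehat\Phi$ if $X,F$ take unit values and $D,E\le c$.

*Proof.* Assume $E>0$. Let $p_j$ and $p_j'$ be the attention weights at node $i$ for $X$ and $F$. Put $z_j=X_j-F_j$, $\bar z=\sum_jp_jz_j$ and $\nu^2=\sum_jp_j|z_j-\bar z|^2$. Then

$$
\Phi(X)_i-\Phi(F)_i=\bar z-\sum_j(p_j'-p_j)F_j,
\qquad
|\bar z|\le\sqrt{E^2-\nu^2}\le E-\frac{\nu^2}{2E}.
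$$

Let $L=\log\gamma$ and $\theta_j=L(F_i,F_j)-L(X_i,X_j)$. These numbers are bounded, and $p_j'=p_je^{\theta_j}/Z$ with $Z=\sum_jp_je^{\theta_j}\ge c$. Therefore

$$
\sum_j(p_j'-p_j)F_j=\frac1{2Z}\sum_{j,l}p_jp_l(e^{\theta_j}-e^{\theta_l})(F_j-F_l). \tag{6}
$$

Write $L(X_i,X_j)-L(X_i,X_l)=\langle G,X_j-X_l\rangle$, where $G$ is the average of $\nabla L(X_i,\cdot)$ over the segment from $X_l$ to $X_j$. Define $G'$ in the same way for $F$. Since $|G|\le C$ and $|G-G'|\le CE$,

$$
|\theta_j-\theta_l|\le C|z_j-z_l|+CED.
$$

Also $\sum_{j,l}p_jp_l|z_j-z_l|\le\sqrt2\,\nu$, so (6) has norm at most $CD\nu+CD^2E$. Using $CD\nu\le\nu^2/(4E)+C^2D^2E$, we obtain

$$
|\Phi(X)_i-\Phi(F)_i|\le E\exp\Big(CD^2-\frac{\nu^2}{4E^2}\Big). \tag{7}
$$

This proves the first claim.

For nonzero vectors $y,y'$, expanding the squares gives

$$
\Big|\frac y{|y|}-\frac{y'}{|y'|}\Big|\le\frac{|y-y'|}{\sqrt{|y||y'|}}. \tag{8}
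$$

The squared norm of an average of unit vectors is one minus their variance. Hence $|\Phi(X)_i|^2\ge1-2\nu^2-2D^2$ and $|\Phi(F)_i|^2\ge1-D^2$. By (8), normalization multiplies (7) by at most $\exp(C\nu^2+CD^2)$. For small $E$, the negative term in (7) absorbs $C\nu^2$. ∎

**Lemma 8 (Consistency).** Suppose the first three derivatives of $f:\mathcal M\to\mathcal K$ are bounded by $A\le A_0$, and put $F_j=f(x_j)$. Then, with a constant depending on $A_0$,

$$
\Phi(F)_i=F_i+h(\Delta f+b_f\cdot\nabla f)(x_i)+O(h\eta A).
$$

*Proof.* Put $\chi(x)=\gamma(F_i,f(x))/\gamma(F_i,F_i)$ and $\psi=\chi\,(f-F_i)$. Then $\Phi(F)_i-F_i$ is the mask average of $\psi$ divided by that of $\chi$. We have

$$
\psi(x_i)=0,\qquad \|\psi\|_{C^3}\le CA,\qquad \Delta\psi(x_i)=(\Delta f+b_f\cdot\nabla f)(x_i).
$$

Apply Lemma 6 to $\psi$, and note that $\chi=1+O(\varepsilon)$ on the mask. ∎

The next proof excludes singularities by means of convex functions on the target, a classical method for harmonic maps (see Ding and Lin, 1992). Here such functions exist for every attention kernel.

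**Proposition 9 (Global regularity).** If $f_0$ is smooth with values in $\mathcal K$, then (1) has a global smooth solution with values in $\mathcal K$. It satisfies $\operatorname{diam}f(\mathcal M,t)\le Ce^{-ct}$, with constants depending only on $\mathcal M,\gamma,\mathcal K$. Every derivative of $f$ also decays exponentially, with constants that may depend on $f_0$.

*Proof.* Every linear functional of $f$ solves a scalar equation with drift $b_f$. By the maximum principle, the convex hull of $f(\mathcal M,t)$ decreases with $t$.

Choose $\lambda\ge\max(1,\sup_{\mathcal K}|\omega|^2)$. For $y\in\mathcal K$, put $\xi=|f-y|^2$ and $\varphi_y=e^{\lambda\xi}-1$, so that $\xi\le\varphi_y\le C\xi$. Since $|b_f|\le2\sqrt\lambda|\nabla f|$,

$$
(\partial_t-\Delta)\varphi_y
=\lambda e^{\lambda\xi}\big(-2|\nabla f|^2+b_f\cdot\nabla\xi-\lambda|\nabla\xi|^2\big)
\le-|\nabla f|^2. \tag{9}
$$

*Gradient bound.* Suppose $|\nabla f|$ is unbounded on the maximal interval of existence. Choose points at which it equals its maximum over all earlier times and tends to infinity. Rescale parabolically so that this maximum is one. By (P1), a subsequence converges to a solution $\tilde f:\mathbb R^d\times(-\infty,0]\to\mathcal K$ of (1), with bounded derivatives and $|\nabla\tilde f(0,0)|=1$.

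Inequality (9) holds for $\tilde f$. Integrating it against the heat kernel gives

$$
\int_0^\infty P_s\big[|\nabla\tilde f(\cdot,-s)|^2\big](0)\,ds<\infty.
$$

Thus $s_nP_{s_n}[|\nabla\tilde f(\cdot,-s_n)|^2](0)\to0$ along some sequence $s_n\to\infty$. Let $y_n=P_{s_n}[\tilde f(\cdot,-s_n)](0)\in\mathcal K$. The Gaussian Poincaré inequality gives $P_{s_n}[\varphi_{y_n}(\cdot,-s_n)](0)\to0$.

Fix $(x,t)$. The heat kernels at $(x,t+s_n)$ and $(0,s_n)$ have total variation distance tending to zero. Since the functions $\varphi_{y_n}$ are uniformly bounded subsolutions,

$$
|\tilde f(x,t)-y_n|^2\le P_{t+s_n}[\varphi_{y_n}(\cdot,-s_n)](x)\longrightarrow0.
$$

Hence $\tilde f$ is constant, a contradiction. By (P1), $f$ is global and each derivative is bounded uniformly in time.

*Decay.* Let $R=\operatorname{diam}f(\mathcal M,t_1)$. Integrating (9) with $y\in f(\mathcal M,t_1)$ gives $\int_{t_1}^\infty\int|\nabla f|^2\le CR^2$. For any $S>0$, there is therefore $s\in[t_1,t_1+S]$ with $\int|\nabla f(\cdot,s)|^2\le CR^2/S$.

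Let $y'$ be the mean of $f(\cdot,s)$. The Poincaré inequality gives $\int\varphi_{y'}(\cdot,s)\le CR^2/S$. The heat kernel at time one is bounded, so (9) gives $\sup\varphi_{y'}(\cdot,s+1)\le CR^2/S$. For a fixed large $S$, the diameter thus halves in every time interval of length $S+1$. Interpolation with the uniform derivative bounds gives exponential decay of spatial derivatives. Equation (1) then gives it for time derivatives. ∎

### B.2 Proof of Theorem 1 and Corollary 2

Choose $\mathcal K$ containing the unit neighborhood of $f_0(\mathcal M)$. All iterates stay in $\mathcal K$, because each layer takes convex combinations. Let $F_i^\ell=f(x_i,\ell h)$ and $E_\ell=\max_i|\Phi^\ell(X)_i-F_i^\ell|$.

By Proposition 9, the diameter of $F^\ell$ on a mask satisfies $D^2\le Che^{-c\ell h}$. Lemma 8 and Taylor expansion in time give

$$
|\Phi(F^\ell)_i-F_i^{\ell+1}|\le Ch\eta e^{-c\ell h}.
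$$

Lemma 7 now yields

$$
E_{\ell+1}\le\exp(Che^{-c\ell h})E_\ell+Ch\eta e^{-c\ell h}.
$$

Since $\sum_\ell he^{-c\ell h}\le C$, we conclude that $E_\ell\le C(E_\Psi+\eta)$ for all $\ell$.

For Corollary 2, compare both outputs with $f(\cdot,t)$. Interpolating in space and rounding the time add $O(r+h)=O(\eta)$. ∎

### B.3 Proof of Theorem 3

(a) Define $F^\ell$ and $E_\ell$ as above, using (2) and $\widehat\Phi$. Lemma 8 gives

$$
\Phi(F^\ell)_i=\big(1-h|\nabla f(x_i,\ell h)|^2\big)F_i^{\ell+1}+O(h\eta). \tag{10}
$$

Hence $|\widehat\Phi(F^\ell)_i-F_i^{\ell+1}|\le Ch\eta$. While $E_\ell\le c$, Lemma 7 gives $E_{\ell+1}\le e^{Ch}E_\ell+Ch\eta$. If $E_\Psi+\eta$ is small enough, induction proves both this smallness condition and the claimed bound for $\ell h\le T$.

(b) After a rotation, the hemisphere is $\{y_q>0\}$. Parametrize it by

$$
\iota(z)=w(z)(z,1),\qquad w(z)=(1+|z|^2)^{-1/2},\qquad z\in\mathbb R^{q-1}.
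$$

If $X_j=\iota(Z_j)$, dividing by the last coordinate gives

$$
\iota^{-1}\big(\widehat\Phi(X)_i\big)=\frac{\sum_j\gamma(X_i,X_j)w(Z_j)Z_j}{\sum_j\gamma(X_i,X_j)w(Z_j)}.
$$

In this chart the normalized layer is therefore exactly the plain layer with the smooth positive kernel $\tilde\gamma(z,z')=\gamma(\iota z,\iota z')w(z')$.

Let $z(x,t)$ be the global solution of (1) for $\tilde\gamma$, and put $f=\iota(z)$. The drift in the equation for $z$ is $b_f+2\nabla\log w(z)$. The product rule then shows that $(\partial_t-\Delta-b_f\cdot\nabla)f$ is parallel to $f$. Since $|f|=1$, it equals $|\nabla f|^2f$, so $f$ solves (2).

Now apply Theorem 1 to $\tilde\gamma$. The map $\iota$ is Lipschitz, and its inverse is Lipschitz on compact subsets of the open hemisphere, so the bound carries over. ∎

## C Proofs of the Failure of Inheritance

### C.1 Auxiliary lemmas and propositions

In this subsection, $f$ is a global smooth harmonic map heat flow from $\mathbb T^4$ to $S^4$, viewed as periodic on $\mathbb R^4$ when convenient. Repeated coordinate indices are summed. Write

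$$
\mathsf e=|\nabla f|^2,\qquad u=\sqrt{1+\mathsf e},\qquad w=\langle f,\mathbf n\rangle,\qquad \dot f=\partial_tf=\Delta f+\mathsf ef.
$$

Direct differentiation gives

$$
(\partial_t-\Delta)w=\mathsf ew,\qquad
(\partial_t-\Delta)\mathsf e=2\mathsf e^2-2|\nabla^2f|^2. \tag{11}
$$

We also have

$$
|\Delta f|^2=|\dot f|^2+\mathsf e^2,\qquad
|\nabla^2f|^2\ge|\nabla u|^2+\tfrac14\mathsf e^2. \tag{12}
$$

The identity holds because $\dot f\perp f$. For the inequality, split $\partial_{ab}f$ into its normal and tangential parts. The normal components $-\langle\partial_af,\partial_bf\rangle$ form a $4\times4$ matrix of trace $-\mathsf e$, whose squared norm is at least $\mathsf e^2/4$. The tangential part has norm at least $|\nabla u|$, because $u\,\partial_bu=\langle\partial_af,\partial_{ab}f\rangle$.

The first lemma is an explicit, symmetric instance of the density theorem of Bethuel and Zheng (1988).

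**Lemma 10 (Smooth data).** The map $g$ is an $H^1$ limit of smooth odd maps $\mathbb T^4\to S^3$.

*Proof.* Let $v'=(\sin x_2,\sin x_3,\sin x_4)$. Choose a smooth $\zeta:[0,\infty)\to[0,1]$ that equals one on $[0,\frac12]$ and zero on $[1,\infty)$. For small $\rho>0$, put

$$
\chi=\zeta(|v'|/\rho)^4,\qquad
v_\rho=\big(\sin x_1+2\chi\cos x_2,\ (1+\chi/\rho)v'\big).
$$

This map is smooth and odd. It equals $v$ outside the tubes $\{|v'|\le\rho\}$.

Where $|v'|\le\rho/2$, its first component has absolute value at least $\frac12$, and $|\nabla v_\rho|\le C/\rho$. Where $\rho/2\le|v'|\le\rho$, the bound $|\nabla\chi|\le C\chi^{3/4}/\rho$ gives

$$
|v_\rho|\ge\frac{\rho+\chi}2,\qquad |\nabla v_\rho|\le\frac{C(\rho+\chi)^{3/4}}\rho.
$$

Thus $g_\rho=v_\rho/|v_\rho|$ is smooth, and $|\nabla g_\rho|\le C\rho^{-5/4}$ in the tubes. The tubes have volume $O(\rho^3)$, so they carry energy $O(\rho^{1/2})$. The energy of $g$ in the tubes also tends to zero, since $|\nabla g|\le C/|v|\in L^2$. Hence $g_\rho\to g$ in $H^1$. ∎

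The next lemma uses the monotonicity formula and small-energy regularity argument of Struwe (1988), which we reproduce. Chen and Ding (1990) combined these tools with topology to prove blow-up.

**Lemma 11 (The flow covers a polar cap).** There is $t_0\in(0,1)$ such that, if $\|f(\cdot,0)-(g,0)\|_{H^1}\le t_0^2$ and $w>0$, then

$$
\int_{\{w\ge1/2\}}\mathsf e^2\ge c_0\qquad(t_0\le t\le2t_0), \tag{13}
$$

where $c_0$ is the volume of the ball of radius $\frac12$ in $\mathbb R^4$.

*Proof.* All constants below are independent of the small number $t_0$.

*Step 1: monotonicity.* Fix $y$ and $t'$. For $s<t'$, put $F(z,s)=f(y+\sqrt{t'-s}\,z,s)$, and let $G$ be the Euclidean heat kernel at time one. Then

$$
(t'-s)\partial_sF=\Delta F-\tfrac12z\cdot\nabla F+|\nabla F|^2F.
$$

Integration by parts gives

$$
\frac d{ds}\int|\nabla F|^2G=-2(t'-s)\int|\partial_sF|^2G\le0.
$$

Equivalently, $(t'-s)P_{t'-s}[\mathsf e(\cdot,s)](y)$ is nonincreasing in $s$.

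Let $\frac34\le|y|\le\frac54$ and $t_0/2\le t'\le4t_0$. The function $|\nabla g|^2$ is integrable, and it is bounded within distance $\frac14$ of this shell. Hence $P_{t'}[|\nabla g|^2](y)\le C$. The torus heat kernel at time $t'$ is at most $Ct_0^{-2}$, so the hypothesis also gives $P_{t'}[\mathsf e(\cdot,0)](y)\le C$. Therefore

$$
(t'-s)P_{t'-s}[\mathsf e(\cdot,s)](y)\le Ct_0\qquad(0\le s<t'). \tag{14}
$$

*Step 2: a gradient bound.* Put $\Sigma=\{|x|=1\}$ and $R=\sqrt{t_0}/2$. Let $z_0=(x,t)$, where $x$ is within distance $R$ of $\Sigma$ and $t\in[t_0,2t_0]$. For any cylinder $\mathcal C_\rho(y,s)\subset\mathcal C_R(z_0)$, apply (14) with $t'=s+\rho^2$. The heat kernel is at least $c\rho^{-4}$ on this cylinder, so

$$
\rho^{-4}\int_{\mathcal C_\rho(y,s)}\mathsf e\le Ct_0. \tag{15}
$$

Maximize $(R-\rho)^2\max_{\mathcal C_\rho(z_0)}\mathsf e$ over $\rho\in[0,R]$. Suppose the maximum exceeds $4$. Let it be attained at the radius $\rho_1$ and the point $z_1$, and put $\rho_2=\mathsf e(z_1)^{-1/2}<(R-\rho_1)/2$.

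By maximality, $\mathsf e\le4\rho_2^{-2}$ on $\mathcal C_{\rho_2}(z_1)$. Then (11), (P2) and (15) give $\mathsf e(z_1)\le Ct_0\,\mathsf e(z_1)$, which is impossible for small $t_0$. Hence $|\nabla f(z_0)|\le2/R$.

*Step 3: the values on $\Sigma$.* Let $x\in\Sigma$ and $t\in[t_0,2t_0]$. Step 2 and $|f|=1$ give $|f(y,t)-f(x,t)|\le2|y-x|/R$ for all $y$. With $\tau=t_0^2$, it follows that

$$
|f(x,t)-P_\tau[f(\cdot,t)](x)|\le C\sqrt{t_0}.
$$

Duhamel's formula and (14) give

$$
|P_\tau[f(\cdot,t)](x)-P_{t+\tau}[f(\cdot,0)](x)|
\le\int_0^t\frac{Ct_0\,ds}{t+\tau-s}\le Ct_0\log\frac3{t_0}.
$$

Finally, $|g(y)-g(x)|\le C|y-x|$ for all $y$. Together with the hypothesis and the heat kernel bound, this gives

$$
|P_{t+\tau}[f(\cdot,0)](x)-(g(x),0)|\le Ct_0+C\sqrt{t_0}.
$$

For small $t_0$, we conclude that $|f-(g,0)|<\frac12$ on $\Sigma\times[t_0,2t_0]$.

*Step 4: degree.* Since $\langle v(x),x\rangle>0$ on $\Sigma$, the map $g|_\Sigma$ has degree one. Let $f'$ denote the first four coordinates of $f(\cdot,t)$. For $|y|<\frac12$, the restriction of $f'-y$ to $\Sigma$ is homotopic to $g$ in $\mathbb R^4\setminus\{0\}$. Hence $f'$ takes the value $y$ inside $\Sigma$. At every such point, $w=\sqrt{1-|y|^2}\ge\frac12$. The area formula and $|\det\nabla f'|\le\mathsf e^2$ prove (13). ∎

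The following estimate is the main analytic step. It is a parabolic counterpart of the stability and Bochner argument of Schoen and Uhlenbeck (1984). The use of a small exponent to absorb cross terms is in the spirit of Huisken (1984).

**Lemma 12 (A weighted energy).** Suppose $w>0$. Put $\kappa=1/2000$, $\sigma=4\kappa$, and

$$
I(t)=\int u^{2+\sigma}w^{-\kappa},\qquad J(t)=\int u^{4+\sigma}w^{-\kappa}.
$$

Then $I'\le-cJ+C\int w^{-\kappa}$, with absolute constants.

*Proof.* Let $W=u^\sigma w^{-\kappa}$. Denote by $U,A,B,Y,Z$ the $L^2(W\,dx)$ norms of

$$
\dot f,\qquad \nabla u,\qquad u\nabla\log w,\qquad \mathsf e,\qquad u\nabla\log W,
$$

respectively. Put $S^2=A^2+B^2$. Then $Z\le4\kappa A+\kappa B\le5\kappa S$.

Differentiating $I$ gives

$$
I'=(2+\sigma)\int W\langle\partial_af,\partial_a\dot f\rangle-\kappa\int Wu^2\,\partial_t\log w.
$$

Since $\langle\Delta f,\dot f\rangle=|\dot f|^2$, integration by parts bounds the first integral above by $-U^2+ZU$. By (11), $\partial_t\log w=\Delta\log w+|\nabla\log w|^2+\mathsf e$. Integration by parts and $u^2\mathsf e\ge\mathsf e^2$ then bound the second integral below by $B^2-2AB-ZB+Y^2$. Thus

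$$
I'\le-2U^2+3ZU-\kappa(B^2-2AB-ZB+Y^2). \tag{16}
$$

Two further integrations by parts give

$$
\int W|\nabla^2f|^2=\int W|\Delta f|^2+\int\partial_aW\langle\partial_af,\dot f\rangle-\int u\,\nabla W\cdot\nabla u.
$$

By (12), this implies

$$
A^2\le U^2+\tfrac34Y^2+ZU+ZA. \tag{17}
$$

Hence $Y^2\ge\frac1{16}Y^2+\frac54(A^2-U^2-ZU-ZA)$. Substitute this into (16), and use $B^2-2AB+\frac54A^2\ge\frac1{10}S^2$ and $Z\le5\kappa S$. We obtain

$$
\begin{aligned}
I'&\le-U^2+20\kappa SU+12\kappa^2S^2-\frac\kappa{10}S^2-\frac\kappa{16}Y^2\\
&\le\Big(112\kappa^2-\frac\kappa{10}\Big)S^2-\frac\kappa{16}Y^2
\ \le\ -\frac\kappa{16}Y^2.
\end{aligned}
$$

The claim follows from $u^\sigma\mathsf e^2=u^\sigma(u^2-1)^2\ge\frac14u^{4+\sigma}-C$. ∎

**Proposition 13 (Escape from the equator).** Suppose $w>0$ and (13) holds. Then $m(t)=\min_xw(x,t)$ satisfies $m(t)\ge e^{-C/t_0}$ for all $t\ge2t_0$, with an absolute constant $C$.

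*Proof.* By (11), $w$ is a supersolution of the heat equation, so $m$ is nondecreasing. Fix an interval $[s,s+3\tau]\subset[t_0,2t_0]$. Put $\tilde I=m(s)^\kappa I$ and $\tilde J=m(s)^\kappa J$.

For $t\ge s$ we have $m(s)^\kappa\int w^{-\kappa}\le C$. Lemma 12 and Hölder's inequality therefore give

$$
\tilde I'\le-c\tilde J+C,\qquad \tilde I\le C\tilde J^{(2+\sigma)/(4+\sigma)}.
$$

In particular, $\tilde I'\le-c\tilde I^{3/2}+C$. Comparison with the supersolution $C'(t-s)^{-2}$ on $0<t-s\le1$ gives $\tilde I(s+\tau)\le C\tau^{-2}$, whatever the value of $\tilde I(s)$. Integrating the first inequality over the next interval yields

$$
\frac1\tau\int_{s+\tau}^{s+2\tau}J\,dt\le C\tau^{-3}m(s)^{-\kappa}. \tag{18}
$$

Since $w\le1$, we have $J\ge\int\mathsf e^{2+\sigma/2}$. Hölder's inequality and (13) give

$$
c_0\le\Big(\int_{\{w\ge1/2\}}\mathsf e\Big)^{\sigma/(2+\sigma)}J^{2/(2+\sigma)}.
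$$

Consequently $\frac d{dt}\int w=\int\mathsf ew\ge cJ^{-2/\sigma}$. By Jensen's inequality, (18), and $2\kappa/\sigma=\frac12$,

$$
\int w(\cdot,s+2\tau)\ge c\,\tau^{1+6/\sigma}\sqrt{m(s)}.
$$

The torus heat kernel at time $\tau\le1$ is at least $e^{-C/\tau}$. Hence, for an absolute constant $C_1$,

$$
m(s+3\tau)\ge e^{-C_1/\tau}\sqrt{m(s)}. \tag{19}
$$

Let $H$ be the maximum of $(t-t_0)\log(1/m(t))$ on $[t_0,2t_0]$. It is finite because $w>0$. If $H>0$, let $t$ be a maximizer, and apply (19) with $\tau=(t-t_0)/9$ and $s=t-3\tau$. Since $s-t_0=\frac23(t-t_0)$, we obtain

$$
H\le\tfrac34H+9C_1.
$$

Thus $H\le36C_1$. This proves the claim at $t=2t_0$, and monotonicity of $m$ gives it at later times. ∎

### C.2 Proof of Theorem 5

By reflection, we may assume $\delta>0$. The initial data lie in an open hemisphere, so Theorem 3(b) with $\gamma\equiv1$ gives a global smooth flow. By (11), it satisfies $w\ge\delta$.

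For small $\rho_0$, the data are within $t_0^2$ of $(g,0)$ in $H^1$. Lemma 11 and Proposition 13 then prove (4). Lemma 10 supplies odd choices of $g_0$.

Suppose $g_0$ is odd, and consider $z=\iota^{-1}(f^\delta)$ in the chart of Appendix B.3. By uniqueness, $z$ is odd at all times. By (4), $z(\cdot,2t_0)$ lies in the ball of radius $1/c_*$. Proposition 9, applied from time $2t_0$, gives $\operatorname{diam}z(\mathbb T^4,t)\le Ce^{-ct}$ for $t\ge2t_0$, with constants independent of $\delta$.

Oddness bounds $|z|$ by half this diameter. Since $\iota$ is Lipschitz and $\iota(0)=\mathbf n$, this proves (5) for $t\ge2t_0$. Enlarging $C$ covers earlier times. ∎

### C.3 Proof of Theorem 4

Take an odd $g_0$ from Theorem 5 and put $f_0=(g_0,0)$. If $d>4$, extend $f_0$ and the flows $f^\delta$ constantly in the other variables. These flows solve (2) for every $\beta$. Choose $T$ so that the right side of (5) is at most $\alpha/2$ for $t\ge T$. By reflection, it suffices to treat $X^+$.

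*General $\beta$.* For each fixed small $\delta>0$ and all large $N$, Theorem 3(b) bounds the distance between the network and $f^\delta$ by $C_\delta\eta_N$, at all depths. Choose $\delta_N\to0$ slowly enough that this bound applies and tends to zero. The claim then follows from (5).

*The rate for $\beta=0$.* We track the dependence on $\delta$. By (11) and (12), $(\partial_t-\Delta)u\le\mathsf eu$. Comparison with $w$, which starts at $\delta$, gives $u\le Cw/\delta\le C/\delta$. After parabolic rescaling, (P1) gives

$$
\|f^\delta(\cdot,t)\|_{C^3}\le C\delta^{-3},\qquad
|\partial_tf^\delta|\le C\delta^{-2},\qquad
|\partial_t^2f^\delta|\le C\delta^{-4}.
$$

Let $\delta=\eta^{1/6}$ and $F_i^\ell=f^\delta(x_i,\ell h)$. Attention is now uniform on each mask, so Lemma 6 gives (10) with error $O(h\eta\delta^{-4})$. Since $h\delta^{-2}\to0$,

$$
|\widehat\Phi(F^\ell)_i-F_i^{\ell+1}|\le Ch\eta\delta^{-4}. \tag{20}
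$$

To add up these errors, we use a discrete form of the maximum principle of Jäger and Kaul (1979). On the upper half-space $\{y_5>0\}$, put

$$
\varrho(y,y')=\frac{|y-y'|}{\sqrt{y_5y_5'}}.
$$

Then $d_H=2\operatorname{arsinh}(\varrho/2)$ is the hyperbolic metric. If $\varrho(y_j,y_j')\le R$ for all $j$, the triangle and Cauchy–Schwarz inequalities show that the two averages also satisfy $\varrho\le R$. By (8), normalization does not increase $\varrho$. Thus $\widehat\Phi$ is nonexpansive for the maximum of $d_H$ over the nodes.

Both vectors in (20) have last coordinate at least $\delta$, and $d_H\le\varrho$. Since $X^+=F^0$, at depth $\ell=\lceil T/h\rceil$ we obtain

$$
\max_id_H\big(\widehat\Phi^\ell(X^+)_i,F_i^\ell\big)\le C(T+h)\eta\delta^{-5}=O(\eta^{1/6}).
$$

On the unit sphere $|y-y'|\le\varrho(y,y')$, so the Euclidean error also tends to zero. For large $N$, every output at this depth therefore lies in the cap

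$$
\{y\in S^4:|y-\mathbf n|\le\alpha\}=\{y\in S^4:y_5\ge1-\alpha^2/2\}.
$$

Convex combination followed by normalization preserves this cap, so the conclusion holds at every later depth. ∎
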